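\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{The Ridgelet Prior Revisited: A Random Kernel Approach to the
Finite Sample-Size Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ridgelet prior of Matsubara, Oates and Briol is a distribution on the
parameters of a neural network under which the output imitates a prescribed
Gaussian process. Their main theorem bounds the resulting error at finite
width, and its proof rests on empirical process theory. We give a short and
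elementary proof. All randomness in the hidden layer is collected in one scalar
kernel that does not involve the target. The inequalities of Markov and
Hoeffding show that this kernel is uniformly close to a mixture of Gaussian
densities, and the Cauchy--Schwarz inequality passes from deterministic targets
to Gaussian processes. The argument covers the whole parameter range of the
original theorem and yields a somewhat sharper bound. We also show that a
Parseval identity, used in the original proof but not listed among its
hypotheses, is necessary for the theorem to hold.
\end{abstract}

\noindent\textbf{Keywords:} Bayesian neural networks, Gaussian processes,
random features, ridgelet transform

\section{Introduction}

A prior on the weights of a Bayesian neural network (BNN) is hard to interpret,
whereas a Gaussian process (GP) is described directly by its mean and
covariance. Wide networks with independent weights are approximately Gaussian
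\citep{Neal1995}, but their covariance is dictated by the architecture.
\citet{MOB2021}, henceforth MOB, went in the opposite direction. Starting from
a GP chosen by the user, they built a prior for the network, the
\emph{ridgelet prior}, and bounded the approximation error for one hidden layer
of finite width.

That bound is Theorem~1 of MOB. Its proof passes through two intermediate
theorems and four lemmas. It draws on a general theorem on approximate
identities, on Dudley's entropy integral, and on a concentration inequality for
suprema of empirical processes. We know of no other proof. This paper supplies
one with the following features:
\begin{itemize}
\item \textbf{Elementary Tools:} There are two short lemmas, and the only tail
bounds used are those of Markov and Hoeffding for real random variables.
Chaining, symmetrisation and contraction are not needed.
\item \textbf{One Event for Every Target:} Probability is estimated once,
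before a target is chosen. The passage to a GP is then an application of the
Cauchy--Schwarz inequality.
\item \textbf{No Loss in the Bound:} All bandwidths, widths, grid sizes and
confidence levels are covered, and two of the four error terms become smaller
at large bandwidths.
\end{itemize}
One point about the hypotheses needs care. The proof in MOB uses a Parseval
identity for the activation function, and so does ours. It holds for all the
bounded activation pairs that they list, but it can fail for degenerate pairs
that their written assumptions admit. We show that the theorem is false
whenever the identity fails, so our proof covers every case in which the
statement is true. We do not treat the variants in the appendix of MOB, which
concern unbounded activations and non-Gaussian hidden weights.

Section~\ref{sec:background} recalls the construction and discusses related
work. Section~\ref{sec:methods} introduces the two kernels on which the proof
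is based, Section~\ref{sec:theory} states the results, and
Section~\ref{sec:conclusion} concludes. Complete proofs are in
Appendix~\ref{app}.

\section{Background}\label{sec:background}

We first fix the setting, which is that of Assumptions~2 and~3 of MOB, and then
describe where the ingredients of the proof come from.

\subsection{The Ridgelet Prior}\label{sec:prior}

Let $Q:=[-S,S]^d$ and let $\mathcal X$ be a non-empty subset of its interior.
Fix a smooth function $\chi:\R^d\to[0,1]$ that equals $1$ on $\mathcal X$ and
$0$ outside $Q$. Divide $Q$ into $D$ congruent cubes, with lower corners
$x_1,\dots,x_D$. Given bandwidths $\sigma_w,\sigma_b>0$, let the \emph{nodes}
$(w_i,b_i)_{i=1}^N$ be independent copies of
\[
(w,b)\sim\mathcal N(0,\sigma_w^2\,\mathrm{Id})\times\mathcal N(0,\sigma_b^2),
\qquad\text{and put}\qquad Z:=\sqrt{2\pi}\,\sigma_w^d\sigma_b .
\]
For an activation function $\phi$ and a companion function $\psi$, discretising
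the ridgelet reconstruction formula \citep{Murata1996,Candes1998,Sonoda2017}
gives the linear operator
\begin{equation}\label{eq:I}
Ig(x):=\frac ZN\sum_{i=1}^N
\Bigg(\frac{(2S)^d}{D}\sum_{j=1}^D\chi(x_j)g(x_j)\psi(w_i\cdot x_j+b_i)\Bigg)
\phi(w_i\cdot x+b_i),
\end{equation}
which MOB denote by $I_{\sigma,D,N}$. If $f\sim\mathcal{GP}(m,k)$ is
independent of the nodes, then $If$ is a BNN with $N$ hidden units, and the law
of its parameters is the ridgelet prior.

\subsection{Uniform Approximation by Random Features}

Our concentration argument follows \citet[Claim~1]{Rahimi2007}, who controlled
a random Fourier feature kernel by applying Hoeffding's inequality on a net and
Markov's inequality to a Lipschitz constant. \citet{Harris2019} gave such a
kernel bound for Lipschitz nonlinearities, and \citet{Salanevich2023} and
\citet{Tian2025} used nets to approximate a fixed target by a random network.
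In its usual form the method refines the net as $N$ grows and loses a factor
$\sqrt{\log N}$, which the theorem of MOB does not allow. Empirical process
methods avoid that factor. See \citet{Sriperumbudur2015} for Fourier features,
and \citet{Sonoda2026} for Hilbert-valued ridgelet networks whose nodes are
drawn from a law that depends on the target.

Our last step is a form of the classical duality between the worst-case and
average-case errors of a linear method \citep{Ritter2000,Kanagawa2018}. None of
the results in this subsection is assumed in the proofs.

\section{Methods}\label{sec:methods}

The approach is to study the kernel of $I$ before any target is chosen.

\subsection{The Random Kernel}

Exchanging the sums in \eqref{eq:I} gives
\begin{equation}\label{eq:K}
Ig(x)=\frac{(2S)^d}{D}\sum_{j=1}^DK(x,x_j)\,(\chi g)(x_j),
\qquad
K(x,y):=\frac ZN\sum_{i=1}^N\phi(w_i\cdot x+b_i)\,\psi(w_i\cdot y+b_i).
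\end{equation}
The constant $Z$ cancels the normalisation of the density of $b$. That is, for
non-negative or integrable $F$,
\begin{equation}\label{eq:Z}
Z\,\E F(w,b)=\sigma_w^d\,\E\int_\R F(w,s)\,e^{-s^2/(2\sigma_b^2)}\dd s .
\end{equation}

\subsection{The Idealised Kernel}

If we compute $\E K(x,y)$ from \eqref{eq:Z} and drop the exponential factor, we
obtain a function of $x-y$ alone:
\begin{equation}\label{eq:kappa}
\sigma_w^d\,\E\int_\R\phi(w\cdot x+s)\,\psi(w\cdot y+s)\dd s=\kappa(x-y),
\end{equation}
where
\[
\kappa(u):=\sigma_w^d\,\E h(w\cdot u),\qquad
h(t):=\int_\R\phi(t+s)\psi(s)\dd s .
\]
This kernel, its Fourier representation and its comparison with $\E K$ come
from Appendix~A.1 of MOB, which builds on \citet{Sonoda2017}. We rederive the
little that we need.

The main simplification lies in the comparison of $K$ with $\E K$. Smoothing by
$\kappa$ already costs $1/\sigma_w$ in the bound, so a net only has to resolve
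$K$ to that accuracy, however large $N$ is. Moreover, by \eqref{eq:Z} and the
decay of $\psi$, the expected Lipschitz norm of $K$ has a bound that does not
involve $\sigma_b$. A single net, depending on none of $N$, $D$ and $\sigma_b$,
therefore suffices.

\section{Theoretical Assessment}\label{sec:theory}

This section gives the assumptions on $(\phi,\psi)$, the theorem of MOB, and
the operator bound from which we deduce it.

\medskip\noindent\textbf{Notation:}
We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on
$d,S,\chi,\phi,\psi$. The Euclidean norm is $|\cdot|$. The norm
$\|g\|_{\Lip}$ is the sum of $\sup|g|$ and the Lipschitz constant of $g$, both
taken over the domain of $g$. It satisfies
$\|g_1g_2\|_{\Lip}\le\|g_1\|_{\Lip}\|g_2\|_{\Lip}$. The Fourier transform is
$\widehat\eta(\xi)=(2\pi)^{-1/2}\int\eta(t)e^{-i\xi t}\dd t$.

\subsection{Regularity of the Activation Function}

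A function $\widehat\phi\in L^2_{\mathrm{loc}}(\R\setminus\{0\})$ is a
\emph{generalised Fourier transform} of $\phi$ if, for some integer $r\ge0$, we
have $\int\widehat\phi\,\eta=\int\phi\,\widehat\eta$ for every Schwartz function
$\eta$ with $\eta(\xi)=O(|\xi|^{2r})$ at the origin. The following combines
Assumption~1 of MOB with the Lipschitz condition in their theorem.

\begin{assumption}[Activation function]\label{asm}
The function $\phi:\R\to\R$ is bounded and Lipschitz and has a generalised
Fourier transform, $\psi:\R\to\R$ is a Schwartz function, and
$\rho(\xi):=(2\pi)^{d/2}|\xi|^{-d}\,\widehat\phi(\xi)\overline{\widehat\psi(\xi)}$
satisfies
\[
\int_\R\rho(\xi)\dd\xi=1,\qquad\int_\R\xi^{-2}|\rho(\xi)|\dd\xi<\infty .
\]
\end{assumption}

In their Appendix~A.1.2, MOB take this assumption to entail the Parseval
identity
\begin{equation}\label{eq:P}
h(t)=\int_\R\widehat\phi(\xi)\overline{\widehat\psi(\xi)}\,e^{i\xi t}\dd\xi,
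\qquad t\in\R. \tag{P}
\end{equation}
We state it explicitly, because a generalised Fourier transform need not detect
a constant added to $\phi$. Proposition~\ref{prop:P} in
Appendix~\ref{app:P} shows that \eqref{eq:P} is automatic when $\int\psi=0$.
This is the case for each $\psi$ in Table~1 of MOB, since each is a derivative
of a Schwartz function. The same proposition shows that the conclusion of
Theorem~\ref{thm:main} implies \eqref{eq:P}, so nothing is lost by assuming it.

\subsection{Convergence of the Ridgelet Prior}

Let $C^{1\times1}$ be the class of functions $k$ on $\R^d\times\R^d$ whose
derivatives $\partial_x^\alpha\partial_y^\beta k$ with $|\alpha|,|\beta|\le1$
exist and are continuous, and put
\[
M_1^*(m):=\max_{|\alpha|\le1}\sup_{Q}|\partial^\alpha m|,\qquad
M_1^*(k):=\max_{|\alpha|,|\beta|\le1}\sup_{Q\times Q}
|\partial_x^\alpha\partial_y^\beta k| .
\]

\begin{theorem}[Theorem~1 of MOB]\label{thm:main}
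Suppose that Assumption~\ref{asm} and \eqref{eq:P} hold. Let
$f\sim\mathcal{GP}(m,k)$ be independent of the nodes, with $m\in C^1(\R^d)$ and
$k\in C^{1\times1}$, and let $\delta\in(0,1)$. Then, with probability at least
$1-\delta$,
\[
\sup_{x\in\mathcal X}
\sqrt{\E\big[(f(x)-If(x))^2\,\big|\,(w_i,b_i)_{i=1}^N\big]}
\lesssim\Big(M_1^*(m)+\sqrt{M_1^*(k)}\Big)\,\varepsilon_0,
\]
where
\[
\varepsilon_0:=\frac1{\sigma_w}+\frac{\sigma_w^d(\sigma_w+1)}{\sigma_b}
+\frac{\sigma_b\sigma_w^d(\sigma_w+1)}{D^{1/d}}
+\frac{\sigma_b\sigma_w^d\big(\sigma_w+\sqrt{\log\delta^{-1}}\big)}{\sqrt N}.
\]
\end{theorem}

Appendix~\ref{app:main} deduces this from the next result, which is proved in
Appendix~\ref{app:op}.

\begin{theorem}[Simultaneous reconstruction]\label{thm:op}
Suppose that Assumption~\ref{asm} and \eqref{eq:P} hold. Let $\delta\in(0,1)$
and $T:=(1+\sigma_w^2)/\delta$. There is an event of probability at least
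$1-\delta$ on which every Lipschitz function $g:Q\to\R$ satisfies
\[
\sup_{x\in\mathcal X}|g(x)-Ig(x)|\lesssim\varepsilon\,\|g\|_{\Lip},
\]
where
\[
\varepsilon:=\frac1{\sigma_w}+\frac{\sigma_w^d(\sigma_w+1)}{\sigma_b}
+\frac{\sigma_w^d(\sigma_w+1)}{D^{1/d}}
+\sigma_b\sigma_w^d\sqrt{\frac{\log T}{N}} .
\]
\end{theorem}

\begin{remark}\label{rem:eps}
We have $\varepsilon\le2\varepsilon_0$. Indeed,
$\log T\le\sigma_w^2+\log\delta^{-1}$, and
$D^{-1/d}\le\sigma_b^{-1}+\sigma_bD^{-1/d}$, as one sees by considering
$\sigma_b\le1$ and $\sigma_b>1$. Our proof gives Theorem~\ref{thm:main} with
$\varepsilon$ in place of $\varepsilon_0$. It uses only that $f$ is bounded and
Lipschitz in mean square on $Q$, and not that $f$ is Gaussian.
\end{remark}

\begin{remark}
It matters that the event in Theorem~\ref{thm:op} does not depend on $g$. The
corresponding result of MOB (Appendix~A.2.2) is stated for one fixed function.
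Their Appendix~A.2.3 applies it to infinitely many functions, some of which
depend on the nodes, and that step needs a simultaneous statement of this kind.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The error bound for the ridgelet prior follows from one uniform estimate for a
scalar random kernel, together with a Riemann sum and Gaussian smoothing. We
leave two questions open:
\begin{itemize}
\item What is the optimal dependence of the error on the two bandwidths? We do
not claim that $\varepsilon$ is sharp.
\item Theorem~\ref{thm:op} allows the target to depend on the nodes. Can this
be exploited, layer by layer, to analyse the ridgelet prior for deep networks?
\end{itemize}

\appendix
\section{Supplementary Material}\label{app}

Appendices~\ref{app:kappa} and~\ref{app:proof} contain the entire proof of
Theorems~\ref{thm:main} and~\ref{thm:op}. Appendix~\ref{app:P} concerns only
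the status of \eqref{eq:P} and is not used in that proof.
Assumption~\ref{asm} is in force throughout.

\subsection{Convergence of the Idealised Kernel}\label{app:kappa}

\begin{lemma}\label{lem:kappa}
If \eqref{eq:P} holds, then every bounded Lipschitz function $G:\R^d\to\R$
satisfies $\sup|G-\kappa*G|\lesssim\|G\|_{\Lip}/\sigma_w$.
\end{lemma}

\begin{proof}
For $\xi\ne0$ let $n_\xi$ be the density of
$\mathcal N(0,(\sigma_w\xi)^{-2}\,\mathrm{Id})$ on $\R^d$. By \eqref{eq:P} and
the formula for the characteristic function of $w$,
\[
\kappa(u)=\sigma_w^d\int_\R\widehat\phi(\xi)\overline{\widehat\psi(\xi)}\,
e^{-\sigma_w^2\xi^2|u|^2/2}\dd\xi=\int_\R\rho(\xi)\,n_\xi(u)\dd\xi .
\]
Since $\int\rho=1$ and $\int|u|\,n_\xi(u)\dd u\le\sqrt d/(\sigma_w|\xi|)$, it
follows that
\[
|G-\kappa*G|\le\int_\R|\rho(\xi)|\,|G-n_\xi*G|\dd\xi
\le\frac{\sqrt d\,\|G\|_{\Lip}}{\sigma_w}\int_\R\frac{|\rho(\xi)|}{|\xi|}\dd\xi .
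\]
The last integral is finite because $|\xi|^{-1}\le1+\xi^{-2}$.
\end{proof}

\subsection{Proof of the Main Results}\label{app:proof}

We compare $K$ with $\kappa$, then treat deterministic targets, and finally
treat the GP.

\subsubsection{A Technical Lemma}

We use the inequality of \citet{Hoeffding1963} in the following form. For
$s>0$, the average of $N$ independent random variables with values in $[-B,B]$
differs from its mean by more than $B\sqrt{2s/N}$ with probability at most
$2e^{-s}$.

\begin{lemma}\label{lem:K}
Let $\delta\in(0,1)$ and $T=(1+\sigma_w^2)/\delta$. With probability at least
$1-\delta$,
\[
\sup_{x,y\in Q}|K(x,y)-\kappa(x-y)|\lesssim
\frac{\sigma_w^d(\sigma_w+1)}{\sigma_b}+\frac1{\sigma_w}
+Z\sqrt{\frac{\log T}{N}} .
\]
\end{lemma}

\begin{proof}
We bound the bias $\E K(x,y)-\kappa(x-y)$ and the fluctuation $\Delta:=K-\E K$
on $Q\times Q$.

\medskip\noindent\textbf{Bounding the bias:}
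Use \eqref{eq:Z} and \eqref{eq:kappa}, the inequality
$1-e^{-s^2/(2\sigma_b^2)}\le|s|/\sigma_b$, and the substitution
$t=w\cdot y+s$:
\[
|\E K(x,y)-\kappa(x-y)|
\le\frac{\sigma_w^d}{\sigma_b}\,\sup|\phi|\;
\E\int_\R|t-w\cdot y|\,|\psi(t)|\dd t
\lesssim\frac{\sigma_w^d(\sigma_w+1)}{\sigma_b}.
\]

\medskip\noindent\textbf{Bounding the fluctuation:}
For $y\in Q$ we have $1+|b|\lesssim(1+|w|)(1+|w\cdot y+b|)$. As $\psi$ is a
Schwartz function, this gives
\[
|\psi(w\cdot y+b)|+|\psi'(w\cdot y+b)|\lesssim\frac{(1+|w|)^2}{(1+|b|)^2}.
\]
Hence $y\mapsto\psi(w\cdot y+b)$ has Lipschitz norm
$\lesssim(1+|w|)^3(1+|b|)^{-2}$ on $Q$, while $x\mapsto\phi(w\cdot x+b)$ has
Lipschitz norm $\lesssim1+|w|$. By \eqref{eq:Z},
\[
\E\|\Delta\|_{\Lip}\le2\,\E\|K\|_{\Lip}
\lesssim Z\,\E\frac{(1+|w|)^4}{(1+|b|)^2}\lesssim\sigma_w^d(1+\sigma_w)^4 .
\]
Markov's inequality shows that, with probability at least $1-\delta/2$,
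\begin{equation}\label{eq:markov}
\|\Delta\|_{\Lip}\lesssim\frac{\sigma_w^d(1+\sigma_w)^4}{\delta}
\lesssim\frac{T^{d+2}}{\sigma_w}.
\end{equation}
If $T\le2$, this already gives $\sup|\Delta|\lesssim1/\sigma_w$.

If $T>2$, choose a deterministic grid in $Q\times Q$ that comes within distance
$T^{-(d+2)}$ of every point. It needs at most $T^p$ points, where $p$ depends
only on $d$ and $S$. At each of them apply Hoeffding's inequality with
$B=Z\sup|\phi|\sup|\psi|$ and $s=(p+3)\log T$. Outside an event of probability
at most $2T^{-3}\le1/(2T)\le\delta/2$, we obtain
$|\Delta|\lesssim Z\sqrt{(\log T)/N}$ at every grid point. By
\eqref{eq:markov}, moving from any point to the nearest grid point changes
$\Delta$ by $\lesssim1/\sigma_w$. This proves the lemma.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:op}}\label{app:op}

\begin{proof}
Work on the event of Lemma~\ref{lem:K}, and let $\|g\|_{\Lip}\le1$. Let $G$ be
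$\chi g$, extended by zero to $\R^d$. Since $\chi$ vanishes on the boundary of
$Q$, we have $\|G\|_{\Lip}\lesssim1$. For $x\in\mathcal X$ we have $g(x)=G(x)$,
and so, with $R(x):=(2S)^dD^{-1}\sum_{j}\kappa(x-x_j)G(x_j)$,
\[
|g(x)-Ig(x)|\le
\underbrace{|G(x)-\kappa*G(x)|}_{(*)}
+\underbrace{|\kappa*G(x)-R(x)|}_{(**)}
+\underbrace{|R(x)-Ig(x)|}_{(***)} .
\]
Lemma~\ref{lem:kappa} gives $(*)\lesssim1/\sigma_w$, while \eqref{eq:K} and
Lemma~\ref{lem:K} give $(***)\lesssim\varepsilon$.

The term $(**)$ is the error of a Riemann sum for $y\mapsto\kappa(x-y)G(y)$
over $Q$, with cells of diameter $\lesssim D^{-1/d}$. From
$\|h\|_{\Lip}\le\|\phi\|_{\Lip}\int|\psi|$ and the definition of $\kappa$ we get
$\|\kappa\|_{\Lip}\lesssim\sigma_w^d(\sigma_w+1)$. Therefore
$(**)\lesssim\sigma_w^d(\sigma_w+1)D^{-1/d}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
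Fix nodes in the event of Theorem~\ref{thm:op}. By independence, conditioning
on them amounts to taking the expectation $\E_f$ over $f$ alone. Put
$M:=M_1^*(m)+\sqrt{M_1^*(k)}$. For $y$ and $y+v$ in $Q$ we have
$\E_f[f(y)^2]=m(y)^2+k(y,y)\le M^2$ and
\begin{align*}
\E_f\big[(f(y+v)-f(y))^2\big]
&=(m(y+v)-m(y))^2
+\int_0^1\!\!\int_0^1\partial_s\partial_t\,k(y+sv,y+tv)\dd s\dd t\\
&\le d\,M^2|v|^2 .
\end{align*}
Now fix $x\in\mathcal X$, and define
\[
U:=f(x)-If(x),\qquad g(y):=\E_f[Uf(y)],\quad y\in Q .
\]
By the Cauchy--Schwarz inequality, $\|g\|_{\Lip}\lesssim M\sqrt{\E_f[U^2]}$.
Since $If(x)$ is a finite linear combination of values of $f$,
\[
\E_f[U^2]=\E_f\big[U\,(f(x)-If(x))\big]=g(x)-Ig(x)
\lesssim\varepsilon M\sqrt{\E_f[U^2]} .
\]
Thus $\sqrt{\E_f[U^2]}\lesssim\varepsilon M$ for every $x\in\mathcal X$, and
$\varepsilon\le2\varepsilon_0$ by Remark~\ref{rem:eps}.
\end{proof}

\subsection{Necessity of the Parseval Identity}\label{app:P}

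This section justifies the claims about \eqref{eq:P} made in the main text.

\begin{proposition}\label{prop:P}
Under Assumption~\ref{asm} alone, the function
$\gamma:=\widehat\phi\,\overline{\widehat\psi}$ is integrable and, for some
constant $c\in\R$,
\[
h(t)=c+\int_\R\gamma(\xi)e^{i\xi t}\dd\xi,\qquad t\in\R .
\]
If $\int\psi=0$, then $c=0$, which is \eqref{eq:P}. If $c\ne0$, then the
conclusion of Theorem~\ref{thm:main} is false.
\end{proposition}

\begin{proof}
Assumption~\ref{asm} makes $\gamma$ integrable on $[-1,1]$. Taking
$\eta(\xi)=\xi^{2r}\overline{\widehat\psi(\xi)}$ in the definition of
$\widehat\phi$ shows that it is integrable elsewhere. Away from the origin,
$\widehat\phi$ agrees with the distributional Fourier transform of $\phi$.
Since $h=\phi*\psi(-\,\cdot)$, the bounded continuous function
$h(t)-\int\gamma(\xi)e^{i\xi t}\dd\xi$ has Fourier transform supported in
$\{0\}$. It is therefore a polynomial, and hence a constant $c$. By the
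Riemann--Lebesgue lemma, $c=\lim_{t\to\infty}h(t)$.

If $\int\psi=0$, then $\psi=\Psi'$ for a Schwartz function $\Psi$. In that case
$h$ has the bounded primitive $t\mapsto-\int\phi(s)\Psi(s-t)\dd s$, which forces
$c=0$.

Suppose now that $c\ne0$. The proof of Lemma~\ref{lem:kappa} applies to
$\kappa-c\sigma_w^d$, and \eqref{eq:P} was used nowhere else in the proof of
Theorem~\ref{thm:op}. That proof, with $g=m\equiv1$ and $\delta=1/4$, shows that
with probability at least $3/4$,
\[
\sup_{x\in\mathcal X}\Big|m(x)+c\,\sigma_w^d\int\chi-Im(x)\Big|
\lesssim\varepsilon_0 .
\]
For any covariance $k$, the conditional root-mean-square error at $x$ is at
least $|m(x)-Im(x)|$. Let $\sigma_w\to\infty$, and choose first $\sigma_b$ and
then $D$ and $N$ so large that $\varepsilon_0\to0$. Since $\int\chi>0$, the error
eventually exceeds $1$ with probability at least $3/4$. The conclusion of
Theorem~\ref{thm:main} would make it smaller than $1$ with probability at least
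$3/4$, which is a contradiction.
\end{proof}

\begin{example}[A pair for which the identity fails]
Let $\psi(t)=e^{-t^2/2}$ and $\phi=1+a\psi^{(4d)}$. Then
$a\xi^{4d}e^{-\xi^2/2}$ is a generalised Fourier transform of $\phi$, with
$r=1$, and $\rho(\xi)=(2\pi)^{d/2}a|\xi|^{3d}e^{-\xi^2}$.
Assumption~\ref{asm} holds for a suitable $a>0$, but
$c=\lim_{t\to\infty}h(t)=\sqrt{2\pi}$.
\end{example}

\end{document}
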